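# Spurious equilibria in generalized Γ-limits: sharp bounds for Hölder stable problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the generalized Γ-convergence of Hintermüller and Stengl, limits of equilibria are equilibria of the limit. We measure the failure of the converse. The problems considered are posed in $\mathbb R^d$, $d\ge2$, and have exactly one equilibrium for every linear load. Their solution operators converge and are uniformly proper and uniformly locally $\alpha$-Hölder continuous. For the best choice of formulation and limit, the spurious equilibria have Hausdorff dimension at most $\min\{d,(d-1)/\alpha\}$. Smooth examples attain this value for every formulation, every limit and every load. For $\alpha<1-1/d$ their limits have a whole cube of equilibria. For convex $C^1$ two-player games in even dimension $d\ge4$, the threshold for positive measure is $1-2/d$ instead. In infinite-dimensional Hilbert space, uniformly bi-Lipschitz solution operators can force every point to be an equilibrium of every weak limit.

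*2020 Mathematics Subject Classification.* 49J45, 49J40, 91A11, 28A78.

*Key words and phrases.* Equilibrium problems, Nash games, Γ-convergence, Hölder stability, Hausdorff dimension.

## 1 Introduction

Nash games and quasi-variational inequalities are often studied through sequences of more regular problems. The passage to the limit is then justified by a variational convergence (cf. [GP09], [JW14]). Hintermüller and Stengl [HS21] introduced one such concept for both classes.

Let $U$ be a real Hilbert space. A point $u$ is an *equilibrium* of $\mathcal E:U\times U\to\mathbb R\cup\{+\infty\}$ if $\mathcal E(u,u)\le\mathcal E(v,u)$ for all $v\in U$. The two arguments are called the control and the feedback component. By [HS21, Definition 8], $(\mathcal E_n)$ is *Γ-convergent* to $\mathcal E$ if the following hold whenever $u^n\to u$:

(i) $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.

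(ii) For every $v$ there are $v^n\to v$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

*Weak* Γ-convergence uses weakly convergent sequences throughout. By [HS21, Theorem 11], a (weak) limit of equilibria of $\mathcal E_n$ is an equilibrium of $\mathcal E$.

One would like to improve this to the statement that $\mathcal E$ identifies the limit of the equilibria. Since raising $\mathcal E$ off the diagonal produces another Γ-limit, this can only be expected of a well-chosen limit. Moreover, one problem can be described by different functionals (cf. [HS21, Section 2.1]). We therefore allow the best choice of both, and we consider very well-posed sequences. Every problem has exactly one equilibrium for every linear load, and the solution operators converge and are uniformly proper and uniformly locally $\alpha$-Hölder continuous.

In optimization, such a sequence produces no additional minimizers in a proper classical Γ-limit. For equilibrium problems in $\mathbb R^d$, $d\ge2$, additional *spurious* equilibria can be unavoidable. Their largest possible Hausdorff dimension is exactly

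$$D(d,\alpha):=\min\Big\{d,\frac{d-1}{\alpha}\Big\}.$$

They form a null set for $\alpha>1-1/d$ and can have interior points for $\alpha<1-1/d$. The lower bounds use only the conclusion of [HS21, Theorem 11] for each load. Hence they apply to every convergence concept for such functionals that retains this conclusion.

The upper bound adapts an argument on the injectivity of limits of homeomorphisms ([MS95], [BHM20], [SS20]). Schikorra and Scott [SS20] bound by $(d-1)/\alpha$ the dimension of the set of points with several preimages under such a limit of Hölder class $\alpha$. Bouchala, Hencl and Molchanova [BHM20] show that this set can have positive measure for $W^{1,d-1}$-limits, $d\ge3$. Our main work is the lower bound, which also shows that the estimate of [SS20] is attained for all $d\ge2$ and all $\alpha$.

Section 2 introduces loads and stability and discusses two examples. Section 3 proves both bounds and then treats two-player games and weak convergence. Section 4 records what remains open.

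## 2 Equilibrium Problems with Loads

We first embed a problem into the family of its linear perturbations.

**Definition 1** (Loads)**.** For a *load* $f\in U$ put $\mathcal E^f(v,u):=\mathcal E(v,u)-\langle f,v\rangle$, and let

$$L_{\mathcal E}(u):=\{f\in U: u\text{ is an equilibrium of }\mathcal E^f\}.$$

Two functionals $\mathcal E,\mathcal F$ are *equivalent* if $L_{\mathcal E}=L_{\mathcal F}$. If every $\mathcal E^f$ has exactly one equilibrium $S(f)$, then $S$ is the *solution operator* of $\mathcal E$.

For a variational inequality, a load is a right-hand side. For a game, it is a price vector.

**Definition 2** (Spurious equilibria)**.** Let $\mathcal E_n$ have solution operators $S_n$, and let $S_n(f)$ converge (weakly) to $S(f)$ for every $f$. A functional $\mathcal E$ is *consistent* with $(\mathcal E_n)$ if $S(f)$ is an equilibrium of $\mathcal E^f$ for every $f$. All other equilibria of $\mathcal E^f$ are called *spurious*.

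Adding a load preserves (weak) Γ-convergence. By [HS21, Theorem 11], every (weak) Γ-limit of $(\mathcal E_n)$ is therefore consistent. This remains true if one passes to a subsequence or replaces each $\mathcal E_n$ by an equivalent functional.

**Lemma 3.** *The set $L_{\mathcal E}(u)$ is convex. In particular, solution operators have convex fibers, and every consistent functional satisfies*

$$\operatorname{conv}S^{-1}(u)\subseteq L_{\mathcal E}(u)\quad\text{for all }u\in U.$$

*Proof.* For fixed $u$ and $v$, the inequality $\mathcal E(u,u)+\langle f,v-u\rangle\le\mathcal E(v,u)$ defines a convex set of loads. The intersection of these sets over $v$ is $L_{\mathcal E}(u)$. Finally, $S_n^{-1}(u)=L_{\mathcal E_n}(u)$, and consistency means $S^{-1}(u)\subseteq L_{\mathcal E}(u)$. □

Convexity of the fibers need not survive the limit $S_n\to S$, and this is the source of spurious equilibria. Until Subsection 3.2, let $U=\mathbb R^d$ with $d\ge2$.

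**Definition 4** (Stability)**.** Let $0<\alpha\le1$. The sequence $(\mathcal E_n)$ is *$\alpha$-stable* if it has solution operators $S_n$ with the following properties:

(i) $S_n$ converges pointwise to a map $S$.

(ii) On each bounded set, the $S_n$ are $\alpha$-Hölder continuous with a common constant.

(iii) $\inf_n|S_n(f)|\to\infty$ as $|f|\to\infty$.

The convergence in (i) is then locally uniform. Together with (iii), this shows:

$$\text{If }S_n(g^n)\to u,\text{ then }(g^n)\text{ is bounded and its accumulation points lie in }S^{-1}(u).\tag{1}$$

### 2.1 Optimization Problems

Let an $\alpha$-stable sequence have no feedback component, and let $\mathcal E\not\equiv+\infty$ be its classical Γ-limit. Then $S(f)$ is the only minimizer of $\mathcal E^f$, by Minty's argument [Min62]. Indeed, let $u$ be a minimizer. Adding the minimality conditions of $u$ and of $S(f+tw)$ gives $\langle w,S(f+tw)-u\rangle\ge0$ for all $w$ and all $t>0$. Letting $t\searrow0$ yields $u=S(f)$.

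### 2.2 A Penalized Nash Equilibrium Problem

Let two scalar players smooth the penalty $(u_1+u_2)^+$ in different ways. Player $i\in\{1,2\}$ minimizes

$$\tfrac12u_i^2+\int_0^{u_1+u_2}\tau(ns)^i\,ds,\qquad\tau(s):=\min\{1,s^+\}.$$

The equilibrium condition for the load $f$ is $u+(t,t^2)=f$ with $t=\tau(n(u_1+u_2))$. Adding the two equations shows that $t$ is a 1-Lipschitz function of $f_1+f_2$. As $n\to\infty$, the sum $t+t^2$ tends to the projection of $f_1+f_2$ onto $[0,2]$. Hence the sequence is 1-stable, and

$$S^{-1}(u)=u+\{(t,t^2):0\le t\le1\}\quad\text{whenever }u_1+u_2=0.$$

Take $f=(\frac12,\frac12)$. By Lemma 3, every consistent functional has all the equilibria $(\frac12-a,a-\frac12)$ with $\frac12\le a\le\frac{\sqrt5-1}2$. Only the largest value of $a$ gives $S(f)$.

## 3 Spurious Equilibria of Γ-Limits

Although the fibers of $S$ can lose convexity, they keep an intermediate value property.

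**Lemma 5.** *For an $\alpha$-stable sequence, all fibers of $S_n$ and of $S$ are non-empty and compact. Every coordinate projection of a fiber of $S$ is an interval.*

*Proof.* Compactness follows from Definition 4. Fix $n$ and $u$. Choose a ball $B$ centered at $0$ so large that $S_n(\partial B)$ misses the segment $[S_n(0),u]$. The homotopy

$$g\mapsto S_n(g)-S_n(-tg),\qquad 0\le t\le1,$$

has no zero on $\partial B$. Otherwise a convex fiber would contain $g$ and $-tg$, hence also $0$, giving $S_n(g)=S_n(0)$. At $t=1$ the map is odd, so it has odd degree by Borsuk's theorem (cf. [Dei85, §4]). Thus $\deg(S_n,B,u)=\deg(S_n,B,S_n(0))\neq0$, and $S_n$ is onto. By (1), so is $S$.

Let $g,g'\in S^{-1}(u)$ with $g_i<c<g_i'$, and put $I_n:=[S_n(g),S_n(g')]$. The compact set $S_n^{-1}(I_n)$ is connected. Indeed, a partition into two non-empty compact sets could not split any fiber, so it would induce such a partition of $I_n$. Hence there is $g^n\in S_n^{-1}(I_n)$ with $g^n_i=c$. Since $S_n(g^n)\to u$, the assertion follows from (1). □

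This allows us to construct a limit for which the inclusion in Lemma 3 is an equality. Define

$$\mathcal E_*(v,u):=\max_{g\in S^{-1}(u)}\langle g,v-u\rangle,\tag{2}$$

and define $\mathcal E_{*,n}$ in the same way from $S_n$.

**Theorem 6** (Upper bound)**.** *Let $(\mathcal E_n)$ be $\alpha$-stable.*

*(i) The functionals $\mathcal E_{*,n}$ are equivalent to $\mathcal E_n$ and Γ-converge to $\mathcal E_*$. Moreover, $L_{\mathcal E_*}(u)=\operatorname{conv}S^{-1}(u)$.*

*(ii) The spurious equilibria of $\mathcal E_*^f$, for all loads together, form a set of Hausdorff dimension at most $D(d,\alpha)$.*

*(iii) Suppose that each $\mathcal E_n(\cdot,u)$ is real-valued and has an $M$-Lipschitz gradient, with $M$ independent of $n$ and $u$. Then $\mathcal E_n(v,u)-\mathcal E_n(u,u)$ Γ-converges to $\mathcal E_*(v,u)+\frac M2|v-u|^2$, which is equivalent to $\mathcal E_*$.*

*Proof.* (i): A compact convex set is determined by its support function. This gives the formula for $L_{\mathcal E_*}$ and, by Lemma 3, also $L_{\mathcal E_{*,n}}(u)=S_n^{-1}(u)$. The first condition of Γ-convergence holds because all these functionals vanish on the diagonal. The second holds with $v^n=v$, by (1).

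(ii): If $u$ is spurious for $f$, then $f\in\operatorname{conv}S^{-1}(u)\setminus S^{-1}(u)$. So the fiber has at least two points, and by Lemma 5 it meets a hyperplane $\{g_i=c\}$ with $c\in\mathbb Q$. There are countably many such hyperplanes. Their images under the locally $\alpha$-Hölder map $S$ have dimension at most $(d-1)/\alpha$.

(iii): Given $u^n\to u$, write $u^n=S_n(g^n)$. Then $g^n$ is the gradient of $\mathcal E_n(\cdot,u^n)$ at $u^n$, so

$$\mathcal E_n(v,u^n)-\mathcal E_n(u^n,u^n)\le\langle g^n,v-u^n\rangle+\tfrac M2|v-u^n|^2.$$

Convergence follows as in (i). For the equivalence, test with $v=u+tw$ and let $t\searrow0$. □

To attain this bound, we have to fold hyperplanes as strongly as the exponent permits. Hölder surjections between cubes are known up to and including the critical exponent ([Shc10], [BP26], [Shc26]). Here the map must in addition be a limit of diffeomorphisms with a common Hölder bound. We use two familiar devices: corrugations on decreasing scales (cf. [Nas54], [DT99]) and periodic shears in changing directions, as in fluid mixing (cf. [Pie94]). Put $H:=\mathbb Z\times\mathbb R^{d-1}$.

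**Lemma 7** (Folding)**.** *Let $0<\alpha\le1$. There are smooth diffeomorphisms $h_n$ of $\mathbb R^d$, converging uniformly to a map $h$, with the following properties:*

*(i) The maps $h_n-\mathrm{id}$ are $\mathbb Z^d$-periodic, satisfy $|h_n-\mathrm{id}|_\infty\le5$ and have a common $\alpha$-Hölder constant.*

*(ii) If $\alpha<1-1/d$, then $h(H)=\mathbb R^d$.*

*(iii) If $\alpha\ge1-1/d$, then $h(H)$ has Hausdorff dimension at least $(d-1)/\alpha$.*

*Proof.* For $\alpha=1$ take the identity, so let $\alpha<1$. In this proof, distances refer to the maximum norm and coordinate indices are read modulo $d$. Put

$$m:=d-1,\qquad\theta:=m(1/\alpha-1),\qquad\eta:=2^{-\theta-4}.$$

Then $m+\theta=m/\alpha$, and $\theta>1$ exactly when $\alpha<1-1/d$. Let $N_n:=n+n_0$, where $n_0$ is so large that for all $n\ge1$

$$N_n\ge\max\{16,2m\},\qquad N_n^{\theta/m}\ge2,\qquad\eta N_n^\theta\ge16.$$

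If $\theta>1$, we also require $\eta N_n^\theta\ge4N_n$. Define amplitudes, periods and slopes by

$$a_1:=4,\qquad a_{n+1}:=\frac{a_n}{N_n},\qquad p_n:=\big\lceil\eta N_n^\theta/a_n\big\rceil^{-1},\qquad K_n:=\frac{a_n}{p_n}.$$

It follows that

$$16\le\eta N_n^\theta\le K_n\le2\eta N_n^\theta.\tag{3}$$

Fix a smooth 1-periodic function $\chi$ with

$$\chi(t)=t\ \text{ for }|t|\le\tfrac14,\qquad|\chi|\le1,\qquad-2\le\chi'\le1,\tag{4}$$

and set

$$T_n(y):=y+a_n\chi(y_{n+1}/p_n)\,e_n,\qquad h_n:=T_n\circ\dots\circ T_1,\qquad h_0:=\mathrm{id}.$$

The inverse of $T_n$ is obtained by changing the sign of the second term. Since $1/p_n\in\mathbb N$ and $\sum_na_n<5$, we obtain periodicity, the bound $5$ and uniform convergence.

*Step 1: The Hölder bound.* Put $\Lambda_n:=Ca_n^{1-1/\alpha}$. Choose $C$ such that $\Lambda_1\ge1$ and $\operatorname{Lip}h_n\le\Lambda_n$ for $1\le n\le m$. We have $\Lambda_{n+1}=N_n^{\theta/m}\Lambda_n\ge2\Lambda_n$. For $n>m$, the inequality $N_{n-m}\ge N_n/2$ and (3) give

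$$\Lambda_n\ge(N_n/2)^\theta\Lambda_{n-m}\ge8K_n\Lambda_{n-m}.$$

The shears $T_j$ with $n-m<j<n$ do not change the coordinate $n+1$, which drives $T_n$. Hence

$$h_n=h_{n-1}+a_n\chi\big((h_{n-m})_{n+1}/p_n\big)e_n.$$

By induction, $\operatorname{Lip}h_n\le\Lambda_{n-1}+2K_n\Lambda_{n-m}\le\Lambda_n$.

Between two points at distance $r>0$, the map $h_j-h_{j-1}$ therefore changes by at most $2\min\{a_j,\Lambda_jr\}$. Summing two geometric series gives

$$\sum_{a_j\le r^\alpha}2a_j+\sum_{a_j>r^\alpha}2\Lambda_jr\le4(1+C)r^\alpha,$$

which proves (i).

*Step 2: The case $\theta>1$.* Here $K_j\ge4N_j$, that is, $p_j\le a_{j+1}/4$. Fix $u$ and $n$, and pull back a short segment:

$$X_n:=u+[0,a_{n+1}/4]\,e_{n+1},\qquad X_{j-1}:=T_j^{-1}(X_j)\quad(j=n,\dots,1).$$

These sets are compact and connected. We claim that $\operatorname{diam}X_j\le3a_{j+1}$, and that the coordinate $j+1$ ranges over an interval of length at least $a_{j+1}/4$ on $X_j$.

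This is clear for $j=n$. If it holds for some $j\ge1$, then

$$\operatorname{diam}X_{j-1}\le3a_{j+1}+2a_j\le3a_j.$$

Moreover, $y_{j+1}/p_j$ runs through a full period on $X_j$. So $\chi(y_{j+1}/p_j)$ equals $\frac14$ at one point of $X_j$ and $-\frac14$ at another. After applying $T_j^{-1}$, the $j$-th coordinates of these points differ by at least $a_j/2-3a_{j+1}\ge a_j/4$. This proves the claim.

Since $a_1/4=1$, the set $X_0$ contains a point $x^n\in H$, and $|h_n(x^n)-u|\le a_{n+1}$. The sequence $(x^n)$ is bounded, and any accumulation point $x\in H$ satisfies $h(x)=u$. This proves (ii).

*Step 3: Nested cubes in the case $\theta\le1$.* Now (3) gives $K_n\le N_n/8$. The numbers $r_n:=a_{n+1}/4$ satisfy

$$r_0=1,\qquad r_n=\frac{r_{n-1}}{N_n}\le\frac{p_n}{32},\qquad K_np_n=4r_{n-1}.\tag{5}$$

Let $\varphi_n$ be the first component of $h_n^{-1}$, so that $\varphi_n=\varphi_{n-1}\circ T_n^{-1}$. Call a cube $Q=y+[-r_n,r_n]^d$ *$n$-admissible* if there is $\xi\ne0$ with

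$$\varphi_n=\langle\xi,\cdot-y\rangle\ \text{ on }Q,\qquad\sum_{i\ne n+1}|\xi_i|\le|\xi_{n+1}|.$$

The cube $[-1,1]^d$ is 0-admissible.

Let $Q$ be $(n-1)$-admissible, with center $y$ and vector $\xi$. Consider all points $z$ with

$$|z-y|_\infty\le r_{n-1}/8,\qquad z_{n+1}\in p_n\mathbb Z,\qquad z_i\in4r_n\mathbb Z\quad(i\ne n+1).$$

Their number is at least

$$\lfloor K_n/16\rfloor\,\lfloor N_n/16\rfloor^m\ge c_0N_n^{m+\theta},\qquad c_0:=32^{-d}\eta.$$

Put $W:=\{w:|w_{n+1}|\le p_n/8,\ |w_i|\le r_n\text{ for }i\ne n+1\}$. The boxes $z+W$ have mutual distance at least $2r_n$. We show that each lies in $Q$ and contains an $n$-admissible cube.

For $w\in W$, (3) and (5) give $|w|_\infty\le r_{n-1}/32$ and $K_n|w_{n+1}|\le r_{n-1}/2$. By (4),

$$T_n^{-1}(z+w)=z+w-K_nw_{n+1}e_n.$$

Thus both $z+w$ and $T_n^{-1}(z+w)$ lie in $Q$. Consequently,

$$\varphi_n(z+w)=\langle\xi,z-y\rangle+\langle\xi',w\rangle,\qquad\xi':=\xi-K_n\xi_ne_{n+1}.$$

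The new vector has the required dominant entry, since

$$|\xi'_{n+1}|\ge(K_n-1)|\xi_n|\ge\tfrac23K_n|\xi_n|\ge2|\xi_n|\ge\sum_{i\ne n+1}|\xi'_i|.$$

Also $|\langle\xi,z-y\rangle|\le|\xi_n|r_{n-1}/4$. Hence $\varphi_n(z+te_{n+1})=0$ for some $t$ with

$$|t|\le\frac{3r_{n-1}}{8K_n}=\frac{3p_n}{32}.$$

By (5), the cube $z+te_{n+1}+[-r_n,r_n]^d$ lies in $z+W$. It is therefore $n$-admissible.

*Step 4: The dimension.* Iterating Step 3 from $[-1,1]^d$ gives nested generations of cubes and a limit Cantor set $E$. Each point of $E$ is a limit of centers $y^n$ with $h_n^{-1}(y^n)\in H$. As in Step 2, this implies $E\subseteq h(H)$.

Dividing the mass of each cube equally among its children defines a probability measure $\mu$ on $E$. A cube of generation $n$ has mass at most $c_0^{-n}r_n^{m+\theta}$. A Borel set $A$ of diameter $\rho\in[r_{n+1},r_n)$ meets at most one such cube. Since $\rho\le1/n!$, we obtain for every $\varepsilon>0$

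$$\mu(A)\le c_0^{-n}N_{n+1}^{m+\theta}\rho^{m+\theta}\le C_\varepsilon\,\rho^{m+\theta-\varepsilon}.$$

By the mass distribution principle (cf. [Fal03, Chapter 4]), $E$ has dimension at least $m+\theta=m/\alpha$. □

Next, we attach to each point of $h(H)$ a curve of loads with a large convex hull. The resulting functionals have the form

$$\mathcal E_n(v,u):=\tfrac12|v-u|^2+\langle F_n(u),v-u\rangle.\tag{6}$$

Up to a function of $u$, this is the functional of [HS21, Section 2.3] with $A=\mathrm{id}$, no constraint and right-hand side $u-F_n(u)$. The equilibria of $\mathcal E_n^f$ are the solutions of $F_n(u)=f$.

**Theorem 8** (Lower bound)**.** *Let $d\ge2$ and $0<\alpha\le1$. There are smooth diffeomorphisms $F_n$ of $\mathbb R^d$, with $F_n-\mathrm{id}$ periodic and uniformly bounded, such that (6) is $\alpha$-stable and Γ-convergent. For every consistent functional $\mathcal E$ and every load $f$, the following hold:*

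*(i) The spurious equilibria of $\mathcal E^f$ form a set of Hausdorff dimension at least $D(d,\alpha)$.*

*(ii) If $\alpha<1-1/d$, every point of $f+[-1,1]^d$ is an equilibrium of $\mathcal E^f$.*

*In particular, this applies to every Γ-limit of every subsequence of every equivalent sequence.*

*Proof.* Choose a smooth 1-periodic curve $b=(b_2,\dots,b_d):\mathbb R\to\mathbb R^{d-1}$ such that $b([-\frac14,\frac14])$ contains the finitely many segments

$$\{\lambda s':6\le\lambda\le7\},\qquad s'\in\{-1,1\}^{d-1}.$$

Let $\Phi$ be the shear $x\mapsto x+(0,b(x_1))$ followed by the shear $x\mapsto x+7\sin(2\pi x_2)e_1$. With $\chi$ from (4) and $h_n$ from Lemma 7, define

$$P_n(x):=x-\big(1-\tfrac1n\big)\chi(x_1)e_1,\qquad S_n:=h_n\circ P_n\circ\Phi^{-1},\qquad F_n:=S_n^{-1}.$$

Since $-2\le\chi'\le1$, the $P_n$ are diffeomorphisms with a common Lipschitz constant. They converge uniformly to $P(x):=x-\chi(x_1)e_1$. All three factors of $S_n$ differ from the identity by uniformly bounded periodic maps, and $\Phi^{-1}$ is Lipschitz. By Lemma 7(i), the sequence (6) is therefore $\alpha$-stable, with $S=h\circ P\circ\Phi^{-1}$. It is Γ-convergent by Theorem 6(iii).

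Let $u=h(x)$ with $x\in H$ and $|u-f|_\infty\le1$. Then $|x-f|_\infty\le6$. For $|t|\le\frac14$ we have $P(x+te_1)=x$. Hence $S^{-1}(u)$ contains all the points

$$\Phi(x+te_1)=x+\Big(t+7\sin\big(2\pi(x_2+b_2(t))\big),\ b(t)\Big),\qquad|t|\le\tfrac14.$$

Let $s=(s_1,s')\in\{-1,1\}^d$. As $b(t)$ runs through the segment belonging to $s'$, the sine runs through a full period and takes the value $s_1$. This yields $g\in S^{-1}(u)$ with $s_i(g_i-x_i)\ge6$ for all $i$, and thus

$$s_i(g_i-f_i)\ge0\quad\text{for all }i.$$

For any $w\in\mathbb R^d$, choosing $s$ according to the signs of $w$ gives $\langle w,g-f\rangle\ge0$. So $f$ cannot be strictly separated from the compact set $S^{-1}(u)$, and $f\in\operatorname{conv}S^{-1}(u)$.

By Lemma 3, every point of $h(H)\cap(f+[-1,1]^d)$ is an equilibrium of $\mathcal E^f$. At most one of these points is $S(f)$. Since $h(H)$ is invariant under $\mathbb Z^d$, both assertions follow from Lemma 7. □

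Passing to approximate equilibria does not recover the spurious points. For (6) with load $f$, the Nikaido–Isoda value function of [HS21, Theorem 2] is $V_n(u)=\frac12|F_n(u)-f|^2$. Thus $V_n(u^n)\to0$ forces $u^n=S_n(F_n(u^n))\to S(f)$.

### 3.1 Application to Nash Equilibrium Problems

Write $u=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1,d_2\ge1$ and $d=d_1+d_2$. By a *convex game* we mean a pair of $C^1$ objectives $\mathcal J_1,\mathcal J_2$ such that $\mathcal J_1(\cdot,y)$ and $\mathcal J_2(x,\cdot)$ are always convex. As in [HS21, Section 2.2], it is represented by

$$\mathcal E\big((x',y'),(x,y)\big):=\mathcal J_1(x',y)+\mathcal J_2(x,y').$$

This structure lowers the threshold.

**Theorem 9** (Threshold for two-player games)**.**

*(i) Consider an $\alpha$-stable sequence of convex games with $\alpha>1-2/d$. For every load $f$, the equilibria of $\mathcal E_*^f$ from (2) form a Lebesgue null set.*

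*(ii) Let $d_1=d_2\ge2$ and $0<\alpha<1-2/d$. There is an $\alpha$-stable sequence of smooth symmetric games, strictly convex in each player's own strategy, such that every consistent functional has a $d$-dimensional cube of equilibria for every load.*

*Proof.* (i): Put $G_n:=(\nabla_x\mathcal J_1^n,\nabla_y\mathcal J_2^n)$. By convexity, $G_n=S_n^{-1}$. These maps are continuous. By Definition 4(iii), they are uniformly bounded on bounded sets.

Fix $f$. We define two null sets. First, let $Y$ be the union of the subspaces

$$\{g:g_i=c,\ g_j=c'\},\qquad i\ne j,\quad c,c'\in\mathbb Q\cup\{f_1,\dots,f_d\}.$$

Then $S(Y)$ has dimension at most $(d-2)/\alpha<d$.

Second, for an index $i$, a number $c\in\mathbb Q$ and a sign $s$, consider the $\sigma$-compact set $A:=S(\{g:s(g_i-c)>0\})$. The Borel set $A\setminus(A+(0,\infty)se_i)$ meets each line parallel to $e_i$ at most once. It is null by Fubini's theorem. Let $Z$ be the countable union of these sets.

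We show that every spurious equilibrium $u=(x,y)\notin Z$ lies in $S(Y)$. Its fiber $K:=S^{-1}(u)$ has at least two points, and $f\in\operatorname{conv}K$. If a coordinate $g_j$ is constant on $K$, it equals $f_j$. Another coordinate is non-constant and takes a rational value by Lemma 5. Hence $K$ meets $Y$.

Otherwise, choose $i\le d_1<j$ and rational numbers $c,c'$ in the interiors of the $i$-th and $j$-th projections of $K$. Since $u\notin Z$, there are loads $g^\pm$ and numbers $t^\pm>0$ with

$$\pm(g_i^\pm-c)>0,\qquad S(g^\pm)=u\mp t^\pm e_i.$$

Write $S_n(g^\pm)=(\bar x_n^\pm,y_n^\pm)$, so that $y_n^\pm\to y$. For any sequence $x_n\to x$, the convexity of $\mathcal J_1^n(\cdot,y_n^\pm)$ gives

$$\big\langle G_n(x_n,y_n^\pm)-g^\pm,\ (x_n-\bar x_n^\pm,0)\big\rangle\ge0.$$

The first factor is bounded and the second tends to $\pm t^\pm e_i$. Therefore

$$\liminf_n\ \pm\big(G_{n,i}(x_n,y_n^\pm)-c\big)>0\quad\text{whenever }x_n\to x.$$

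Exchanging the players, we find $x_n^\pm\to x$ such that

$$\liminf_n\ \pm\big(G_{n,j}(x_n^\pm,y_n)-c'\big)>0\quad\text{whenever }y_n\to y.$$

Parametrize the product of segments $[x_n^-,x_n^+]\times[y_n^-,y_n^+]$ by a square. Apply the last two estimates at the points where the respective expressions are smallest on its sides. For large $n$, the function $G_{n,i}-c$ then has opposite signs on one pair of opposite sides, and $G_{n,j}-c'$ has opposite signs on the other pair.

By the Poincaré–Miranda theorem (cf. [Kul97]), two such continuous functions have a common zero $u^n$. Since $u^n\to u$, applying (1) to $g^n:=G_n(u^n)$ shows that $K$ meets $Y$.

(ii): Put $k:=d/2$, so that $\alpha<1-1/k$. Take $F_n$, $S_n$ and $S$ from Theorem 8 in $\mathbb R^k$. The map $\hat S_n(f^1,f^2):=(S_n(f^2),S_n(f^1))$ is globally Lipschitz, since its derivative is continuous and periodic. Choose $0<\varepsilon_n\le1/n$ with $\varepsilon_n\operatorname{Lip}\hat S_n\le\frac12$, and define

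$$\mathcal J_1^n(x,y):=\tfrac{\varepsilon_n}2|x|^2+\langle F_n(y),x\rangle,\qquad\mathcal J_2^n(x,y):=\mathcal J_1^n(y,x).$$

Then $G_n=\hat S_n^{-1}+\varepsilon_n\mathrm{id}$. The solution operator is $\hat S_n\circ R_n$, where $R_n:=(\mathrm{id}+\varepsilon_n\hat S_n)^{-1}$. By the contraction principle, $R_n$ exists, is 2-Lipschitz and satisfies $|R_n(f)-f|\le2\varepsilon_n|\hat S_n(f)|$. Moreover, the $G_n$ are uniformly bounded on bounded sets.

Hence the sequence is $\alpha$-stable, with limit operator $(f^1,f^2)\mapsto(S(f^2),S(f^1))$. Its fiber over $(x,y)$ is $S^{-1}(y)\times S^{-1}(x)$. By the proof of Theorem 8, the convex hull of this fiber contains $(f^1,f^2)$ whenever $(x,y)\in(f^2,f^1)+[-1,1]^d$. Lemma 3 completes the proof. □

### 3.2 Application to Weak Γ-Convergence

Both thresholds tend to $1$ as $d\to\infty$. In infinite dimensions and for weak convergence, even nearly isometric solution operators give no bound on the spurious equilibria.

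**Theorem 10** (Complete loss of information)**.** *Let $U$ be an infinite-dimensional separable Hilbert space and $\varepsilon>0$. There are bijections $F_n:U\to U$ with the following properties:*

*(i) $F_n$ and $S_n:=F_n^{-1}$ are $(1+\varepsilon)$-Lipschitz, and $S_n(f)$ converges weakly for every $f$.*

*(ii) The sequence (6) has a weak Γ-limit.*

*(iii) For every consistent $\mathcal E$ and every load $f$, all points of $U$ are equilibria of $\mathcal E^f$.*

*Proof.* Identify $U$ with $\ell^2\times\ell^2\times\ell^2$. Define

$$\psi(y,z):=\tfrac\varepsilon2\big(|y_j|-|z_j|\big)_{j\in\mathbb N},\qquad B(x,y,z):=(x-\psi(y,z),y,z).$$

Both $B$ and $B^{-1}$ are $(1+\varepsilon)$-Lipschitz.

We use the classical approximation of a backward shift by permutations. Let $(b_j)$ be an orthonormal basis of $U$ with $b_{3j}=(e_j,0,0)$. Let $O_n$ be an orthogonal map that permutes this basis and sends $b_{3j}$ to $b_j$ for $j\le n$. Then

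$$O_n(x,y,z)\rightharpoonup Jx:=\sum_jx_jb_j.$$

Thus $S_n:=O_n\circ B$ satisfies (i), with weak limit $S(x,y,z)=J(x-\psi(y,z))$.

For (ii), take the functional that is $0$ on the diagonal and $+\infty$ elsewhere. A recovery sequence is needed only for $v=u$, where $v^n=u^n$ works.

Since $J:\ell^2\to U$ is bijective, every fiber of $S$ is a translate of the cone

$$K:=\{(\psi(y,z),y,z):y,z\in\ell^2\}.$$

The map $\psi$ is even, and it is onto $\ell^2$, as one sees by taking positive and negative parts. Averaging the points belonging to $(y,z)$ and $(-y,-z)$ shows that $\operatorname{conv}K$ contains $\ell^2\times\{0\}\times\{0\}$. A convex cone is closed under addition, so $\operatorname{conv}K=U$. Now (iii) follows from Lemma 3. □

## 4 Conclusion

For $\alpha$-stable sequences in $\mathbb R^d$, the unavoidable loss in [HS21, Theorem 11] is exactly the convexification of the fibers of the limit solution operator. The resulting spurious equilibria have dimension at most $\min\{d,(d-1)/\alpha\}$, and this value is attained for all $d\ge2$ and $0<\alpha\le1$.

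We have not decided whether they can have positive measure at the threshold $\alpha=1-1/d$ itself, where Theorem 8 gives full dimension. For two-player games, the case $\alpha=1-2/d$ and the sharpness of the threshold for unequal strategy dimensions also remain open.
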